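\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{conditionW}{Condition W}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\htheta}{\widehat{\theta}}

\title{A Direct $\chi^2$ Bound Gives the Minimax Rate of Semantic Entropy\\ Under a Meaning-Dependent Judge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semantic entropy has to be inferred from a judge's noisy comparisons of $n$ sampled answers. For $K$ meanings and
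a judge of signal strength $\Delta$ whose sensitivity varies with the meaning, Yu and Liu proved that the minimax
squared risk is generically of order $\min\{1,(n^{2K-1}\Delta^{4K-4})^{-1/(2K-1)}\}$ when $n\Delta^2\le n^{-\kappa}$.
We give a short elementary proof of their theorem. For the lower bound, one finite identity for the likelihood
ratio bounds the $\chi^2$ divergence between two laws of the verdicts by the differences of their connected
subgraph moments. It replaces the path of moving channels, the Fisher information expansion and the remainder
estimates of the original proof. For the upper bound, one interpolation of a step function controls the entropy
in the interior and at the boundary of the simplex. The argument also proves more: the rate holds whenever
$n\Delta^2$ is below an explicit constant, a range that was left open.
\end{abstract}

\section{Introduction}

Semantic entropy quantifies the uncertainty of a language model by the spread of its answers over meanings
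\citep{kuhn,farquhar}. The meanings are hidden, and the data are the verdicts of a judge on pairs of answers.
\citet{YL} studied a judge that accepts a pair with common meaning $c$ with probability $q+\Delta w_c$ and any
other pair with probability $q$. Their main theorem says that, with $K\ge3$ meanings and a generic known
profile $w$, the minimax squared risk has order
\[
  \min\{1,N_m^{-1/m}\},\qquad m=2K-1,\quad N_m=n^m\Delta^{2m-2},
\]
provided that $q$ stays away from $0$ and $1$ and $n\Delta^2\le n^{-\kappa}$ for a fixed $\kappa\in(0,1)$.

We reprove both halves of this theorem, and we relax the last restriction to $n\Delta^2\le\delta_0$ for a constant
$\delta_0$ (Theorem~\ref{thm:main}). The estimator and the two least-favorable distributions are those of Yu and
Liu. The two long parts of their analysis are replaced, as Table~\ref{tab:proofs} shows, and none of their
results is assumed.

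\begin{table}[ht]
\centering\small
\caption{The two proofs of the minimax rate.}
\label{tab:proofs}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\textwidth}>{\raggedright\arraybackslash}p{0.43\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
step & \citet{YL} & this paper\\
\midrule
from moments to entropy & sign-preserving polynomial, Wasserstein bound, clustering of atoms, five cases
 & Newton's formula for one step function, two cases\\ \addlinespace
joining the two laws & path of Gauss-quadrature measures with a moving channel & not needed\\ \addlinespace
bounding their distance & sweep of the score, Cauchy estimates, pairing of motifs, concentration, Taylor remainder
 & one identity, orthogonality, a geometric series\\ \addlinespace
window & $n\Delta^2\le n^{-\kappa}$, $n$ large & $n\Delta^2\le\delta_0$, all $n\ge2$\\
\bottomrule
\end{tabular}
\end{table}

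\subsection{Why the Proof Shortens}
The likelihood of the verdicts is a sum over graphs on the answers, and the coefficient of a graph is a product
of moments, one for each connected component. To compare $\theta'$ with $\theta$, write each moment under $\theta'$ as
the moment under $\theta$ plus a difference, and multiply out. Fix the components that receive a difference. The
remaining components then add up to the likelihood under $\theta$ of the answers that are left over. Once the
meanings are given, this partial likelihood cancels against the full one. What remains is an explicit
orthogonal expansion in which every nonconstant term carries a moment difference. Its squared norm is
controlled by a geometric series in $n\Delta^2$, so nothing has to be truncated.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item A $\chi^2$ comparison of any two laws of the verdicts through their connected subgraph moments
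  (Theorem~\ref{thm:compare}). It gives the lower bound on the whole weak window $n\Delta^2\le\delta_0$, which
  \citet[Sec.~7.1]{YL} list as unproved.
\item A proof of the entropy modulus from a single inequality, valid on the entire simplex
  (Theorem~\ref{thm:modulus}).
\item A brief proof that the hypotheses hold for almost every profile (Proposition~\ref{prop:generic}).
  Theorem~\ref{thm:main} does not depend on it.
\end{enumerate}

\subsection{Organization}
Sections~\ref{sec:setup} and~\ref{sec:results} contain the definitions and the results.
Sections~\ref{sec:upper} and~\ref{sec:lower} state the ingredients of the two bounds and derive
Theorem~\ref{thm:main} from them. Section~\ref{sec:related} records where the ideas come from, and
Section~\ref{sec:conclusion} what remains open. The ingredients are proved in
Appendices~\ref{app:upper} to~\ref{app:lower}, and genericity in Appendix~\ref{app:generic}.

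\section{Setup}
\label{sec:setup}

The model and most of the notation come from \citet{YL}.

\subsection{Model}
Let $\Theta_K$ be the closed simplex of probability vectors on $[K]$, and let $H(\theta):=-\sum_c\theta_c\log\theta_c$.
The hidden meanings $Z_1,\dots,Z_n$ are independent with law $\theta\in\Theta_K$. For each pair $e=\{i,j\}\subseteq[n]$
we observe a verdict $A_e\in\{0,1\}$. Conditionally on $Z$ the verdicts are independent, with success
probabilities
\[
  p_e:=q+\Delta g_e,\qquad g_e:=w_{Z_i}\mathbf 1\{Z_i=Z_j\}.
\]
Here $q\ge0$, $\Delta>0$ and $w\in(0,\infty)^K$ are known, and $q+\Delta U\le1$ for $U:=\max_cw_c$. The law of $A$ is
$P_\theta$, and
\[
  R_n^*(w):=\inf_{\hH}\sup_{\theta\in\Theta_K}\E_\theta(\hH-H(\theta))^2,
\]
where $\hH$ ranges over possibly randomized functions of $A$ and the known parameters. Set $m:=2K-1$,
$\delta:=n\Delta^2$ and $N_v:=n\delta^{v-1}$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $(K,w)$, and also
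on $q_0$ in statements that involve it.

\subsection{Weighted Tree Moments}
Give meaning $c$ the \emph{mass} $a_c:=1/w_c$ and the \emph{location} $u_c:=w_c\theta_c\in[0,U]$, and define
\[
  S_v(\theta):=\sum_ca_cu_c^v=\sum_cw_c^{v-1}\theta_c^v,\qquad \mu:=1\Big/\sum_ca_c .
\]
For every $\theta$ we have $S_0=1/\mu$ and $S_1=1$. In particular $\mu$ is a weighted average of the locations.

A \emph{graph} $G$ is a set of pairs in $[n]$. It has $|G|$ edges, and $V(G)$ is the set of their endpoints.
Connected graphs are nonempty by convention. For numbers $y_e$ indexed by pairs, $y^G:=\prod_{e\in G}y_e$. The
\emph{moment} of $G$ is $t_\theta(G):=\E_\theta\,g^G$. Since the meanings are independent, $t_\theta(G)$ is the product of
the moments of the components of $G$. If $G$ is connected, $g^G$ vanishes unless all of $V(G)$ has one meaning, so
\begin{equation}
\label{eq:moment}
  t_\theta(G)=\sum_c\theta_c^{|V(G)|}w_c^{|G|},\qquad\text{which is $S_v(\theta)$ for a tree on $v$ vertices.}
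\end{equation}

\subsection{Gap and Witness}
The \emph{gap} $\gamma(w)$ is the minimum of $|\sum_c\sigma_ca_c|$ over nonzero $\sigma\in\{-1,0,1\}^K$. For $x\in\R^K$ put
$M_j(x):=\sum_ca_cx_c^j$ and $\ell(x):=-\sum_ca_cx_c\log a_c$.

\begin{conditionW}[Witness]
Some $x\in\R^K$ satisfies $M_1(x)=M_3(x)=\dots=M_{m-2}(x)=0$ and $\ell(x)\ne0$.
\end{conditionW}

Yu and Liu also ask that the coordinates of $x$ be distinct. We do not need this.

\section{Main Results}
\label{sec:results}

\begin{theorem}[Minimax Rate]
\label{thm:main}
Let $K\ge3$ and $w\in(0,\infty)^K$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $\gamma(w)>0$. For all $n\ge2m$, $q\ge0$ and $\Delta>0$ with $q+\Delta U\le1$, the estimator
  \eqref{eq:estimator} obeys
  \[
    \sup_{\theta\in\Theta_K}\E_\theta(\hH-H(\theta))^2\le\min\big\{(\log K)^2,\ C_U\max\{1/n,1/N_m\}^{1/m}\big\},
  \]
  where $C_U$ depends only on $(K,w)$.
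\item Suppose Condition~W holds. Let $q_0\in(0,1/2]$ and $\delta_0:=q_0^2/(200U^2)$. For all $n\ge2$,
  $q\in[q_0,1-q_0]$ and $n\Delta^2\le\delta_0$,
  \[
    R_n^*(w)\ge c_L\min\{1,N_m^{-1/m}\},
  \]
  where $c_L>0$ depends only on $(K,w,q_0)$.
\end{enumerate}
When the hypotheses of both parts hold, $R_n^*(w)\asymp\min\{1,N_m^{-1/m}\}$.
\end{theorem}

The last assertion follows from $1/n=\delta^{m-1}/N_m\lesssim1/N_m$. Part~(i) is Theorem~1(i) of \citet{YL}, for the
same estimator. Part~(ii) contains their Theorem~1(ii), because $n\Delta^2\le n^{-\kappa}$ implies $n\Delta^2\le\delta_0$
once $n\ge\delta_0^{-1/\kappa}$. Their consistency threshold follows as well.

\begin{corollary}[Consistency Threshold]
Assume $\gamma(w)>0$ and Condition~W. Along any sequence with $q_n\in[q_0,1-q_0]$ and $q_n+\Delta_nU\le1$, the risk
$R_n^*(w)$ tends to zero if and only if $N_m\to\infty$.
\end{corollary}

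Sufficiency is part~(i). If $N_m$ is bounded on a subsequence, then $\delta\to0$ on it and part~(ii) applies.

\subsection{Genericity of the Hypotheses}
The next statement is part of \citet[Prop.~1]{YL}. Appendix~\ref{app:generic} derives it from algebraic
independence.

\begin{proposition}[Genericity]
\label{prop:generic}
For each $K\ge3$, Lebesgue-almost every $w\in(0,\infty)^K$ has $\gamma(w)>0$ and satisfies Condition~W.
\end{proposition}

\section{The Upper Bound}
\label{sec:upper}

Let $X_e:=(A_e-q)/\Delta$. For $2\le v\le m$, let $\hS_v$ be the average of $X_{i_1i_2}X_{i_1i_3}\cdots X_{i_1i_v}$
over all tuples $(i_1,\dots,i_v)$ of distinct answers. Algorithm~1 of \citet{YL} computes
\begin{equation}
\label{eq:estimator}
  \hH:=H(\htheta),\qquad\htheta\in\operatorname*{arg\,min}_{\vartheta\in\Theta_K}\ \max_{2\le v\le m}|S_v(\vartheta)-\hS_v| .
\end{equation}
A minimizer exists by compactness, and any one may be chosen.

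\begin{lemma}[Star Statistics]
\label{lem:var}
For $n\ge2m$ and $2\le v\le m$, we have $\E_\theta\hS_v=S_v(\theta)$ and $\Var_\theta(\hS_v)\lesssim\max\{1/n,1/N_m\}$.
\end{lemma}

\begin{theorem}[Weighted Entropy Modulus]
\label{thm:modulus}
Suppose $\gamma(w)>0$. Let $\theta,\theta'\in\Theta_K$ have locations $u,u'$. Let $D:=\max_c|u_c-u'_c|$, let $r$ be the
diameter of the set of all $2K$ locations, and let $\epsilon:=\max_{2\le v\le m}|S_v(\theta)-S_v(\theta')|$. Then
\[
  |H(\theta)-H(\theta')|^m\ \lesssim\ D^{m-1}r\ \lesssim\ \epsilon .
\]
\end{theorem}

\emph{Proof idea} (Appendix~\ref{app:upper}). A step placed between $u_c$ and $u'_c$ detects a discrepancy of mass
at least $\gamma(w)$, and on the locations it agrees with a polynomial of degree at most $m$ with coefficients
$O(1/(D^{m-1}r))$. The factor $r$ takes care of the boundary: a small coordinate forces $r$ to be of order one.

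\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The true $\theta$ competes in \eqref{eq:estimator}, so
$\max_v|S_v(\htheta)-S_v(\theta)|\le2\max_v|\hS_v-S_v(\theta)|$. Theorem~\ref{thm:modulus}, Jensen's inequality and
Lemma~\ref{lem:var} give
\[
  \E_\theta(\hH-H(\theta))^2\lesssim\Big(\sum_{v=2}^m\E_\theta(\hS_v-S_v(\theta))^2\Big)^{1/m}\lesssim\max\{1/n,1/N_m\}^{1/m}.
\]
The bound $(\log K)^2$ holds because both entropies lie in $[0,\log K]$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

Replacing $(\Delta,w)$ by $(U\Delta,w/U)$ preserves every $P_\theta$ and multiplies $\delta$ by $U^2$. It also preserves
witnesses, because $M_j(x)$ is multiplied by $U$, and so is $\ell(x)$ when $M_1(x)=0$. In this section and in
Appendices~\ref{app:compare} and~\ref{app:lower} we therefore assume $U=1$. Then $g_e$ and $t_\theta(G)$ lie in
$[0,1]$, and $\mu\le1/K$.

\subsection{Two Points}
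Choose one witness $x$ for $w$, scaled to $\max_c|x_c|=1$. For $0<s\le1/2$ consider the reflected pair of Yu and
Liu,
\[
  \theta^\pm_c:=\mu a_c(1\pm sx_c).
\]
These are probability vectors since $M_1(x)=0$.

\begin{lemma}[Reflected Pair]
\label{lem:pair}
The difference $|S_v(\theta^+)-S_v(\theta^-)|$ is zero for $v<m$ and at most $2s^m$ for every $v$. For some
$s_1\in(0,1/2]$ depending only on $(w,x)$, we have $|H(\theta^+)-H(\theta^-)|\ge\mu|\ell(x)|s$ whenever $s\le s_1$.
\end{lemma}

This is the binomial theorem and one derivative (Appendix~\ref{app:lower}).

\subsection{A Direct Comparison of the Two Laws}
Recall that $1+\chi^2(P'\|P)=\sum_AP'(A)^2/P(A)$.

\begin{theorem}[Comparison by Connected Subgraphs]
\label{thm:compare}
Let $U=1$, $q\in[q_0,1-q_0]$ and $\Delta\le q_0/2$. For $\theta,\theta'\in\Theta_K$ and a connected graph $G$, let $\omega(G)$ be
the maximum of $|t_{\theta'}(C)-t_\theta(C)|$ over connected $C\subseteq G$. Then
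\[
  \log\big(1+\chi^2(P_{\theta'}\|P_\theta)\big)\le\sum_{G\text{ connected}}\Big(\frac{16\Delta^2}{q_0}\Big)^{|G|}\omega(G)^2 .
\]
\end{theorem}

\emph{Proof idea} (Appendix~\ref{app:compare}). The likelihood ratio equals $\E_\theta[\Psi\mid A]$ for the explicit
function $\Psi(Z,A)$ in \eqref{eq:Psi}. Given $Z$, the second moment of $\Psi$ is a sum of squares that factor over
connected components.

\subsection{The Sum Over Connected Graphs}
Graphs with a cycle are rarer than trees by a factor of $n$ in the following count, so the trivial bound
$\omega\le1$ is enough for them.

\begin{lemma}[Counting]
\label{lem:count}
Among the connected graphs on $[n]$ with $k$ edges, at most $\ee n(\ee^2n)^k$ are trees and at most
$\ee(\ee^2n)^k$ are not.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
From $\delta\le q_0^2/200$ and $q_0\le1/2$ we get $\Delta\le q_0/2$ and $\rho:=16\ee^2\delta/q_0\le1/3$. Apply
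Theorem~\ref{thm:compare} to $\theta^+$ and $\theta^-$. Connected subgraphs of a tree are trees. By \eqref{eq:moment} and
Lemma~\ref{lem:pair}, a tree $G$ therefore has $\omega(G)\le2s^m$, and $\omega(G)=0$ if $|G|<m-1$. Any other connected
graph has at least three edges and $\omega(G)\le1$. By Lemma~\ref{lem:count},
\[
  \log\big(1+\chi^2(P_{\theta^+}\|P_{\theta^-})\big)
  \le4\ee\,ns^{2m}\sum_{k\ge m-1}\rho^k+\ee\sum_{k\ge3}\rho^k
  \le17\,n\rho^{m-1}s^{2m}+\frac16 .
\]
Take $s:=\min\{s_1,(34\,n\rho^{m-1})^{-1/(2m)}\}$. The right side is at most $2/3<\log2$, so $\chi^2\le1$ and, by
Cauchy--Schwarz, $\TV(P_{\theta^+},P_{\theta^-})\le1/2$.

We finish with Le Cam's two-point argument \citep[Ch.~2]{tsybakov}. Write $H_\pm:=H(\theta^\pm)$. Every real $h$
satisfies $(h-H_+)^2+(h-H_-)^2\ge(H_+-H_-)^2/2$, and $\min\{P_{\theta^+},P_{\theta^-}\}$ has total mass $1-\TV\ge1/2$. Hence
the two risks of any estimator, randomized or not, add up to at least $(H_+-H_-)^2/4$. By Lemma~\ref{lem:pair} and
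$n\rho^{m-1}\asymp N_m$,
\[
  R_n^*(w)\ge\frac{\mu^2\ell(x)^2s^2}{8}\asymp\min\{1,N_m^{-1/m}\}.\qedhere
\]
\end{proof}

\section{Related Work}
\label{sec:related}

The proof draws on three bodies of work.

\subsection{Semantic Entropy and Weak Judges}
The rate, the estimator, the reflected pair and the modulus $|H(\theta)-H(\theta')|\lesssim\epsilon^{1/m}$ are due to
\citet{YL}. So are the use of the gap to match meanings with locations, and the observation that a better
exponent near the boundary absorbs the singularity of the entropy. Our proofs of Lemmas~\ref{lem:var}
and~\ref{lem:pair} are condensed forms of their calculations. They too apply conditional Jensen to a function of
the meanings and the verdicts, in their case one that represents the score along a path.

The same path method underlies the lower bounds for a homogeneous judge \citep{YLrarity}, for pair-dependent
errors \citep{LQZCpair} and for answer-level propensities \citep{LQZCprop}, all on polynomial windows. A result on
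the whole weak window for a homogeneous judge with at most three meanings is reported in \citet[Sec.~3.1]{YL}.
We know of no other proof of the meaning-dependent rate.

\subsection{Moment Methods for Mixtures}
Comparing atomic measures by interpolating a step function and bounding its divided differences is a technique
of \citet{wuyang}, who also show that separated atoms improve the exponent; see also \citet{doss}.
Theorem~\ref{thm:modulus} applies this technique once, at a step chosen so that the gap can be used directly, and
retains the last denominator $r$.

\subsection{Testing Between Two Planted Models}
Lower bounds for low-degree polynomials have been obtained by expanding in the independent variables that
generate the data. \citet{schrammwein} did this for estimation, and \citet{rush} for testing between two planted
laws, with recursively defined coefficients that factor over components. \citet{sohnwein} recast the method as
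the construction of a dual certificate, which may depend on the hidden labels.

The work closest to Theorem~\ref{thm:compare} is that of \citet{skeja}. They bring such certificates to testing,
take them multiplicative over components, and discard graphs on whose subgraphs the two laws have equal moments.
In their applications all tree moments agree exactly. Our $\Psi$ is a multiplicative certificate of this kind.
What we add is the closed formula \eqref{eq:psi} for an arbitrary pair $\theta,\theta'$, whose coefficients are small
when the moments are merely close. It can be summed over all degrees, so the bound applies to every test.

\section{Conclusion}
\label{sec:conclusion}

The two least-favorable laws of Yu and Liu can be compared without a path between them. An exact expansion of
their likelihood ratio reduces the lower bound to a count of connected graphs, and it holds for all
$n\Delta^2\le\delta_0$. With one use of Newton interpolation for the upper bound, this proves the minimax rate.

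\subsection{Limitations}
We have not optimized $\delta_0$ and claim no lower bound above it. The constant $C_U$ is not computed, whereas
\citet{YL} give a formula for theirs. As in their theorem, $K$ and $w$ are fixed, the channel is known, and the
upper bound requires $\gamma(w)>0$.

\subsection{Outlook}
The proof of Theorem~\ref{thm:compare} uses only that the labels are independent and that $g_{ij}\in[0,1]$ is a
fixed function of $(Z_i,Z_j)$. It may therefore also remove the polynomial windows for the other judges named in
Section~\ref{sec:related}. We have not carried this out.

\appendix

\section{The Entropy Modulus and the Moment Statistics}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
We may assume $D>0$. List the distinct locations of $\theta$ and $\theta'$ as $z_0<\dots<z_p$. Then $p\le m$ and
$D\le r=z_p-z_0\le U$.

\emph{From moments to locations.} Pick $c$ with $|u_c-u'_c|=D$. Between $u_c$ and $u'_c$, endpoints included, there
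are consecutive nodes $z_j,z_{j+1}$ at distance $h\ge D/m$. Let $f(z):=\mathbf 1\{z\le z_j\}$. The numbers
$f(u_b)-f(u'_b)$ lie in $\{-1,0,1\}$, and the one with $b=c$ is nonzero. Thus
\begin{equation}
\label{eq:gap}
  \gamma(w)\le\Big|\sum_ba_b\big(f(u_b)-f(u'_b)\big)\Big| .
\end{equation}
At every node $z$, Newton's interpolation formula gives
\begin{equation}
\label{eq:newton}
  f(z)=\sum_{k=0}^pf_{0,k}\prod_{i<k}(z-z_i),\qquad f_{i,0}:=f(z_i),\quad
  f_{i,k}:=\frac{f_{i+1,k-1}-f_{i,k-1}}{z_{i+k}-z_i}.
\end{equation}
For $k\ge1$, either $f$ is constant on $z_i,\dots,z_{i+k}$ and $f_{i,k}=0$, or these nodes include $z_j,z_{j+1}$ and
the denominator is at least $h$. By induction, $|f_{i,k}|\le(2/h)^k$. The order $k=m$ occurs only if $p=m$, and its
denominator is $r$, so $|f_{0,m}|\le(2/h)^{m-1}\cdot2/r$. Since $D/m\le h\le r\le U$, all the coefficients in
\eqref{eq:newton} satisfy $|f_{0,k}|\lesssim1/(D^{m-1}r)$.

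Each product in \eqref{eq:newton} has degree at most $m$ and coefficients of size at most $(1+U)^m$. On the nodes,
therefore, $f(z)=\sum_{v=0}^m\beta_vz^v$ with $|\beta_v|\lesssim1/(D^{m-1}r)$. As $S_0$ and $S_1$ are constant on $\Theta_K$,
\eqref{eq:gap} becomes
\[
  \gamma(w)\le\Big|\sum_{v=2}^m\beta_v\big(S_v(\theta)-S_v(\theta')\big)\Big|\lesssim\frac{\epsilon}{D^{m-1}r}.
\]

\emph{From locations to entropy.} Note that $|\theta_b-\theta'_b|\le a_bD$ and $\mu\in[z_0,z_p]$. If $r\le\mu/2$, all
locations are at least $\mu/2$, so all coordinates of $\theta$ and $\theta'$ lie in $[\mu/(2U),1]$. The function
$-y\log y$ is Lipschitz there, which gives $|H(\theta)-H(\theta')|^m\lesssim D^m\le D^{m-1}r$. If $r>\mu/2$, we use that the
derivative of $-y\log y$ belongs to $L^m(0,1)$. By H\"older's inequality the function is H\"older continuous on
$[0,1]$ with exponent $1-1/m$, which gives $|H(\theta)-H(\theta')|^m\lesssim D^{m-1}\lesssim D^{m-1}r$.
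\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Given $Z$, the $X_e$ are independent with means $g_e\in[0,U]$, and $|X_e|\le1/\Delta$. Unbiasedness follows from
\eqref{eq:moment}.

The variance is the average, over two tuples, of the covariance of their star products. Disjoint tuples give
independent products. If the tuples have exactly $j\ge1$ answers in common, their common edges form a forest on
these answers, so there are $k\le j-1$ of them. The means are nonnegative, so the covariance is at most the
expectation of the product of the two stars. Conditioning on $Z$ and using $U\Delta\le1$, we bound this by
\[
  U^{2(v-1-k)}\Delta^{-2k}\le U^{2(v-j)}\Delta^{-2(j-1)}.
\]
For a fixed first tuple, at most $\binom vjv^jn^{v-j}$ second tuples have such an overlap, out of at least
$(n/2)^v$. Hence $\Var_\theta(\hS_v)\lesssim\sum_{j=1}^vn^{-j}\Delta^{-2(j-1)}=\sum_{j=1}^v1/N_j$. The sequence $N_j$ is
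geometric with $N_1=n$, so each term is at most $\max\{1/n,1/N_m\}$.
\end{proof}

\section{The Comparison Inequality}
\label{app:compare}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We have $p_e\in[q_0,1-q_0/2]$, so $p_e(1-p_e)\ge q_0/4$. All sums below are over graphs on $[n]$ and are finite.

\emph{The likelihood ratio as a conditional expectation.} Let $P_0$ be the law of independent verdicts with
success probability $q$, and put $y_e:=\Delta(A_e-q)/(q(1-q))$. The factor $1+g_ey_e$ equals $p_e/q$ if $A_e=1$ and
$(1-p_e)/(1-q)$ if $A_e=0$. So the conditional law of $A$ given $Z$ has the positive density
$L:=\prod_e(1+g_ey_e)$ with respect to $P_0$. Let $\E^Z$ denote the average over $Z\sim\theta^{\otimes n}$ with $A$ held
fixed. Then
\[
  \frac{P_\theta(A)}{P_0(A)}=\E^ZL=\sum_Gt_\theta(G)\,y^G,\qquad\text{and likewise}\qquad
  \frac{P_{\theta'}(A)}{P_0(A)}=\sum_Gt_{\theta'}(G)\,y^G .
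\]
For a graph $B$, let $\overline B\supseteq B$ be the set of all pairs that meet $V(B)$, and let
\[
  d(B):=\prod_{C\text{ component of }B}\big(t_{\theta'}(C)-t_\theta(C)\big),\qquad d(\emptyset):=1 .
\]
Multiply out $t_{\theta'}(G)=\prod_C(d(C)+t_\theta(C))$ over the components $C$ of $G$. The result is the sum of
$d(B)t_\theta(F)$ over all ordered splittings of $G$ into vertex-disjoint graphs $B$ and $F$, either of which may be
empty. Vertex-disjointness means $F\cap\overline B=\emptyset$. Therefore
\[
  \frac{P_{\theta'}(A)}{P_0(A)}
  =\sum_Bd(B)\,y^B\sum_{F:\,F\cap\overline B=\emptyset}t_\theta(F)\,y^F
  =\sum_Bd(B)\,y^B\,\E^Z\prod_{e\notin\overline B}(1+g_ey_e)
  =\E^Z[L\Psi],
\]
where
\begin{equation}
\label{eq:Psi}
  \Psi:=\sum_Bd(B)\,y^B\prod_{e\in\overline B}(1+g_ey_e)^{-1}.
\end{equation}
By Bayes' rule, $P_{\theta'}(A)/P_\theta(A)=\E^Z[L\Psi]/\E^ZL=\E_\theta[\Psi\mid A]$. Conditional Jensen yields
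\begin{equation}
\label{eq:jensen}
  1+\chi^2(P_{\theta'}\|P_\theta)\le\E_\theta\Psi^2 .
\end{equation}

\emph{Orthogonal expansion.} Let $\eta_e:=y_e/(1+g_ey_e)$. It equals $\Delta/p_e$ if $A_e=1$ and $-\Delta/(1-p_e)$ if
$A_e=0$. Given $Z$, the $\eta_e$ are thus independent and centered, with variance
$\Delta^2/(p_e(1-p_e))\le\lambda:=4\Delta^2/q_0$. Since $(1+g_ey_e)^{-1}=1-g_e\eta_e$,
\begin{equation}
\label{eq:psi}
  \Psi=\sum_Bd(B)\,\eta^B\prod_{e\in\overline B\setminus B}(1-g_e\eta_e)=\sum_G\psi_G\,\eta^G,\qquad
  \psi_G:=\sum_{B:\,B\subseteq G\subseteq\overline B}d(B)\,(-g)^{G\setminus B}.
\end{equation}
The coefficients $\psi_G$ are functions of $Z$ alone, and distinct monomials $\eta^G$ are orthogonal given $Z$. Hence
$\E_\theta[\Psi^2\mid Z]\le\sum_G\lambda^{|G|}\psi_G^2$.

\emph{Reduction to connected graphs.} Let $G$ have components $G_i$, and for $B\subseteq G$ put $B_i:=B\cap G_i$. An edge
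of $G_i$ meets $V(B)$ only if it meets $V(B_i)$. So $G\subseteq\overline B$ holds exactly when
$G_i\subseteq\overline{B_i}$ for every $i$. Moreover $d(B)=\prod_id(B_i)$. It follows that $\psi_G=\prod_i\psi_{G_i}$, with
$\psi_\emptyset=1$.

If $G$ is connected, each of the at most $2^{|G|}$ graphs $B$ in the sum for $\psi_G$ is nonempty, because
$\overline\emptyset=\emptyset$. Every factor of $d(B)$ has absolute value at most $\omega(G)\le1$, and $|g_e|\le1$. Thus
$|\psi_G|\le2^{|G|}\omega(G)$. A graph is determined by its set of components, so
\[
  \sum_G\lambda^{|G|}\psi_G^2\le\prod_{G\text{ connected}}\big(1+\lambda^{|G|}\psi_G^2\big)
  \le\exp\Big(\sum_{G\text{ connected}}(4\lambda)^{|G|}\omega(G)^2\Big).
\]
This holds for every $Z$, and \eqref{eq:jensen} completes the proof.
\end{proof}

\section{The Reflected Pair and the Graph Count}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
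The locations of $\theta^\pm$ are $\mu(1\pm sx_c)$, so
\[
  S_v(\theta^+)-S_v(\theta^-)=2\mu^v\sum_{j\le v,\ j\text{ odd}}\binom vjs^jM_j(x).
\]
The terms with $j<m$ vanish, which settles $v<m$. For $v\ge m$, use $|M_j(x)|\le1/\mu$ and the fact that the odd
binomial coefficients add up to $2^{v-1}$. The absolute value is at most $2(2\mu)^{v-1}s^m\le2s^m$, as
$\mu\le1/3$.

The function $s\mapsto H(\theta^+)-H(\theta^-)$ vanishes at $0$. Its derivative there is
$-2\mu\sum_ca_cx_c(1+\log\mu+\log a_c)$, which equals $2\mu\ell(x)\ne0$ because $M_1(x)=0$. This gives $s_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
A connected graph with $k$ edges has $v\le\min\{k+1,n\}$ vertices. Choose the vertices and then the edges. Since
$\binom v2\le kv$ and $\binom Nk\le(\ee N/k)^k$, the number of choices is at most
\[
  \binom nv\binom{kv}{k}\le\Big(\frac{\ee n}{v}\Big)^v(\ee v)^k=\ee^{v+k}n^vv^{k-v}.
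\]
Trees have $v=k+1$, for which this is at most $\ee^{2k+1}n^{k+1}$. The other graphs have $v\le k$. For them it is at
most $\ee^{v+k}n^k$, and $\sum_{v=1}^k\ee^v\le\ee^{k+1}$.
\end{proof}

\section{Genericity of the Witness Condition}
\label{app:generic}

This appendix uses three classical facts. The first two also enter the proof of \citet{YL}.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item A real-analytic function on $\R^K$ that is not identically zero has a Lebesgue-null zero set
  \citep{mityagin}.
\item (Borsuk--Ulam.) A continuous odd map from the unit sphere of $\R^K$ to $\R^{K-1}$ has a zero
  \citep[Thm.~2.1.1]{matousek}.
\item (Tarski--Seidenberg transfer.) If a finite system of polynomial equations over a subfield $\mathbb F\subseteq\R$
  has a real solution, then it has a real solution whose coordinates are algebraic over $\mathbb F$
  \citep[Ch.~5]{bcr}.
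\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Put $\tau_c:=\log a_c$. For a nonzero rational polynomial $Q$ in $2K$ variables, the analytic function
$Q(\tau_1,\dots,\tau_K,\ee^{\tau_1},\dots,\ee^{\tau_K})$ is not identically zero, because the functions
$\tau^\alpha\ee^{\langle\beta,\tau\rangle}$ with multi-indices $\alpha,\beta$ are linearly independent. There are countably many
$Q$, and $\tau\mapsto w$ is a diffeomorphism. By (a), for almost every $w$ the $2K$ numbers $a_c,\tau_c$ are
algebraically independent over $\Q$. Fix such a $w$. No nontrivial signed sum of the $a_c$ vanishes, so
$\gamma(w)>0$.

By (b), the $K-1$ equations $M_1(x)=M_3(x)=\dots=M_{m-2}(x)=0$ have a real solution with $\sum_cx_c^2=1$. By (c) we
may take it algebraic over $\mathbb F:=\Q(a_1,\dots,a_K)$. The $\tau_c$ are algebraically independent over $\mathbb F$,
hence over its algebraic closure. Some $a_cx_c$ is nonzero, so $\ell(x)=-\sum_ca_cx_c\tau_c\ne0$.
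\end{proof}

\end{document}
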